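# Collapse of solution branches in a mean-field game

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregating mean-field games (MFG) are often studied through a reduced-order model (ROM) for the mean and the variance of the population. We ask whether solution branches of the full game end in the way the ROM predicts, and show that they do not. We treat the one-dimensional quadratic planning problem with attraction $gm^\alpha$, $\alpha>2$, a zero or confining polynomial potential, and any fixed time horizon. The end densities are $C^2$, supported on bounded intervals, and satisfy a convexity condition at the edges.

In the ROM, the density can become unbounded only as $g\to0$. In the full game, there is exactly one equilibrium with bounded density for small $g$. The branch through it becomes unbounded at a positive coupling, where it accumulates on an equilibrium with finite cost and unbounded density. The variance stays bounded away from zero throughout. If the attraction is also switched off for an arbitrarily short time at both ends of the horizon, the Morse index tends to infinity as the density grows, and changes at infinitely many points of the branch.

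## 1 Introduction

Mean-field game theory [2] describes the Nash equilibria of a large population by a backward equation for the value function and a forward equation for the density. When agents are rewarded for gathering, these equations can have many solutions. Reduced-order models make this multiplicity accessible. By restricting the density to be Gaussian, Ullmo, Swiecicki and Gobron [3] obtained a Hamiltonian boundary value problem (BVP) for its first two moments.

Rezaei Lori and Grover [1] analyzed such a BVP for the reward $gm^\alpha$. For $\alpha=3$, they found branches distinguished by their number of half-rotations near a saddle×center equilibrium, and computed PDE solutions with the same topology. Their comparison concerns individual solutions, and suggests a global question. If a branch of the full game is followed as far as it goes, does it end as a branch of the ROM does?

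The exponent $\alpha=2$ is critical in one dimension. Below it, Cirant and Tonon [4] constructed solutions by minimization. At and above it, Cirant and Ghilli [5] proved existence at weak coupling for the terminal cost problem. They also used energy and virial identities to prove non-existence at strong coupling, including for planning problems. Non-monotone games have been shown to have unique solutions under smallness conditions [6, 7], but such arguments need bounds on the coupling or on the solutions being compared. Cirant [8] constructed oscillating branches on the torus, and Kong, Tong and Zeng [9] obtained stationary mountain-pass solutions. These works do not determine how a supercritical time-dependent branch ends.

The goal of this paper is to answer that question for continuation in $g$ at a fixed horizon, with $\alpha>2$ and the compactly supported data of Section 2. The ROM concentrates only by shrinking the whole population as $g\to0$. We prove that the full game cannot do this (Theorem 1). Instead, its branch collapses at positive coupling, with no concentration of mass (Theorem 2). When the interaction is absent near the initial and final times, the collapse involves infinitely many changes of Morse index (Theorem 3).

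Our model for this picture is the theory of supercritical elliptic equations, starting with Joseph and Lundgren [10]. Uniqueness through a Pohozaev identity follows Schaaf [11], regularity through stability follows Crandall and Rabinowitz [12], and the link between blow-up and Morse index follows Dancer [13]. The game has an additional difficulty: the boundary values of its two Cole–Hopf factors are unknown. We handle it by comparing laws of paths.

## 2 The Quadratic MFG PDE and its Equilibria

After the Cole–Hopf transformation and a rescaling of time, the planning problem of [1] reads

$$\Gamma_t=\Gamma_{xx}+(w-V)\Gamma,\qquad -\Phi_t=\Phi_{xx}+(w-V)\Phi,\qquad m=\Gamma\Phi, \tag{1}$$

on $[0,T]\times\mathbb R$, with $m(0)=\rho_0$, $m(T)=\rho_1$, and

$$w=g\,\mathbf 1_J(t)\,m^\alpha,\qquad J=[\delta,T-\delta],\qquad g\ge0. \tag{2}$$

The equations of [1] have $\delta=0$. We allow any fixed $\delta\in[0,T/2)$, and assume the following throughout.

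**(A1)** $\alpha>2$, and $V$ is zero or a polynomial of even degree with positive leading coefficient.

**(A2)** Each $\rho_i\in C^2(\mathbb R)$ is a probability density, positive exactly on the interior of a compact interval $I_i$. For every $K>0$, we have $\rho_i''\ge K|\rho_i'|$ in some neighborhood of each endpoint of $I_i$.

The quartic potential of [1] satisfies (A1). A Gaussian multiplied by $((x-a)(b-x))_+^3$ and normalized satisfies (A2). Adding a constant to $V$, we arrange that

$$V\ge0,\qquad W:=2V+xV'\ge0.$$

Positive constants $c,C$ may depend on $\alpha,V,T,\delta,\rho_0,\rho_1$, but not on $g$ or on the solution.

**Path formulation.** Let $Y$ be the coordinate process on $\Omega=C([0,T])$. Start the diffusion with generator $\partial_x^2$ from Lebesgue measure, weight its law by $\exp(-\int_0^TV(Y_t)dt)$, and restrict to $\{Y_0\in I_0,\ Y_T\in I_1\}$. This defines a finite measure $R$. For a Borel function $w$, write $A_w=\int_0^Tw(t,Y_t)\,dt$.

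A *bridge* for $w\ge0$ is a probability measure

$$P=\gamma(Y_0)\,e^{A_w}\varphi(Y_T)\,R$$

with end marginals $\rho_0,\rho_1$, such that $\log\gamma\in L^1(\rho_0)$ and $\log\varphi\in L^1(\rho_1)$. We extend $\gamma,\varphi$ by zero and normalize them by $\int\gamma=\int\varphi$. Let $p_w$ be the Feynman–Kac kernel of $\partial_x^2+w-V$, and $G$ the heat kernel. The law of $Y_t$ has density $m=\Gamma\Phi$, where

$$\Gamma(t,y)=\int\gamma(x)p_w(0,x;t,y)\,dx,\qquad \Phi(t,y)=\int p_w(t,y;T,z)\varphi(z)\,dz.$$

We put $\psi_0=\log\Phi(0,\cdot)$ and $\psi_1=\log\Gamma(T,\cdot)$, so that $\gamma=\rho_0e^{-\psi_0}$ and $\varphi=\rho_1e^{-\psi_1}$.

By Girsanov's theorem, a plan with path law $Q$ and the prescribed marginals has cost $H(Q|R)-\mathbb E_QA_w$, up to constants, where $H$ is relative entropy; see [14]. This equals $H(Q|P)$ plus a constant. Thus the bridge is the best response to the reward $w$.

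An *equilibrium* is a bridge that satisfies (2) and $\iint wm<\infty$. It is *regular* if $m$ is essentially bounded, and *singular* otherwise. The following linear facts are proved in the Appendix.

**Lemma 1.** *If $0\le w\le\Lambda$, there is a unique bridge $P[w]$, with density $m[w]$. The following hold with constants that also depend on $\Lambda$.*

*(a) The functions $\Gamma,\Phi,\Gamma_x,\Phi_x$ are bounded by $Ce^{-cx^2}$, both factors are uniformly $\frac12$-Hölder in $t$, and $|\psi_i|\le C$ on $I_i$.*

*(b) If also $|w_x|\le\Lambda$, then $\Gamma_{xx},\Phi_{xx}$ are continuous, and $\Gamma_{xx},\Phi_{xx},\Gamma_t,\Phi_t$ are bounded by $Ce^{-cx^2}$.*

*(c) Let $0\le\tilde w\le\Lambda$, and let $d$ be either $\|w-\tilde w\|_\infty$ or $\sup_t\|w(t)-\tilde w(t)\|_{L^1}$. Then $|\psi_i-\tilde\psi_i|\le Cd$ on $I_i$, and $|m[w]-m[\tilde w]|\le Cde^{-cx^2}$.*

*(d) Suppose that $\tilde\gamma(Y_0)e^{A_w}\tilde\varphi(Y_T)R$ has mass $1-\epsilon\ge\frac12$, has end marginals at most $\rho_0,\rho_1$, and satisfies $\int\tilde\gamma=\int\tilde\varphi$. Then its factors satisfy $|\log\tilde\Phi(0)-\psi_0|\le C\epsilon$ on $I_0$ and $|\log\tilde\Gamma(T)-\psi_1|\le C\epsilon$ on $I_1$.*

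By (a), part (b) applies to every regular equilibrium. Such an equilibrium therefore solves (1) classically, except at the two switching times if $\delta>0$.

**Lemma 2.** *If a bridge has bounded $\gamma,\varphi$, and $w\in L^\infty+L^q$ for some $q>3/2$, then its density is bounded.*

**Morse index.** For a regular equilibrium, put $d\nu=wm\,dx\,dt$, and define $S:L^2(\nu)\to L^2(P)$ by $S\chi=A_{w\chi}$. Let $\Pi$ be the orthogonal projection in $L^2(P)$ onto the closure of the functions $f_0(Y_0)+f_1(Y_T)$. A variation $w\chi$ of the reward changes the bridge to first order by $((1-\Pi)S\chi)P$, because the marginals are fixed. Hence

$$\mathcal K=\alpha S^*(1-\Pi)S$$

is the linearization of the best-response, or Picard, map $w\mapsto g\mathbf 1_Jm[w]^\alpha$ in the variable $\chi$. We define the *Morse index* as the number of eigenvalues of $\mathcal K$ larger than one. The equilibrium is *degenerate* if one is an eigenvalue.

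### 2.1 Main results

**Theorem 1.** *Assume (A1), (A2) and $0\le\delta<T/2$. There are $0<g_0\le g_1<\infty$ such that there is exactly one regular equilibrium for each $g\in[0,g_0]$, and none for $g>g_1$. The densities for $g\le g_0$ are uniformly bounded.*

The uniqueness places no restriction on the size of a competing bounded density.

**Theorem 2.** *Under the same assumptions, there is a connected set $\mathcal C$ of regular equilibria $(g,m)$, containing those with $g\le g_0$, on which $\|m\|_\infty$ is unbounded. On $\mathcal C$, the variance of $m(t)$ stays between two positive constants.*

*Every sequence in $\mathcal C$ with $\|m_n\|_\infty\to\infty$ has a subsequence along which $g_n\to g_*\in[g_0,g_1]$ and $P_n$ converges in total variation to a singular equilibrium with coupling $g_*$. The limiting density is bounded outside a bounded region. It belongs to $L^{\alpha+1}(J\times\mathbb R)$, and to no $L^p(J\times\mathbb R)$ with $p>3\alpha/2$.*

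**Theorem 3.** *Assume in addition that $\delta>0$. The Morse index tends to infinity along every sequence in $\mathcal C$ with $\|m_n\|_\infty\to\infty$. There are infinitely many points of $\mathcal C$ at which the index is not locally constant, and each is degenerate.*

## 3 Solution branches of the Hamiltonian BVP

We first record what the ROM predicts. Let $X$ and $\Sigma$ be the mean and standard deviation of a Gaussian, and let $\langle\cdot\rangle$ denote its average. In our units, the BVP of [1] is

$$\ddot X=2\partial_X\langle V\rangle,\qquad \ddot\Sigma=-\Sigma^{-3}+ag\Sigma^{-\alpha-1}+2\partial_\Sigma\langle V\rangle, \tag{3}$$

where $a=2\alpha(\alpha+1)^{-3/2}(2\pi)^{-\alpha/2}$, and $X,\Sigma$ are prescribed at $0$ and $T$.

**Proposition 3.** *Every solution of (3) satisfies $\Sigma\ge c\,g^{1/(\alpha-2)}$. If $V=0$ and $\Sigma(0)=\Sigma(T)$, there are at least two solutions for every small $g>0$. For one of them, $\min\Sigma\to0$ as $g\to0$.*

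*Proof.* The energy

$$E=\dot X^2+\dot\Sigma^2-\Sigma^{-2}+\tfrac{2ag}{\alpha}\Sigma^{-\alpha}-4\langle V\rangle$$

is conserved, and evaluating it at $t=0$ gives $E\ge-C$. The function $M=X^2+\Sigma^2$ satisfies

$$\tfrac12\ddot M=E+\left(1-\tfrac2\alpha\right)ag\Sigma^{-\alpha}+2\langle W\rangle\ge E.$$

Thus $0\le M(t)\le C-Et(T-t)$, which bounds both $E$ and $M$. The energy formula now gives $g\Sigma^{-\alpha}\le C\Sigma^{-2}$.

For $V=0$, the mean decouples, and we take $X=0$. Shoot from $\Sigma(T/2)=s$ and $\dot\Sigma(T/2)=0$. The solution is global and symmetric about $T/2$. Also, $\Sigma(T)^2\ge s^2+ET^2/4$ tends to infinity as $s\to0$ and as $s\to\infty$. At $s_e=(ag)^{1/(\alpha-2)}$ the solution is constant, and for small $g$ it lies below the prescribed value. There is therefore a solution of the BVP with $s<s_e$ and another with $s>s_e$. ∎

Thus the ROM has a second solution at weak coupling and no collapse at positive coupling. Theorems 1 and 2 reverse both statements.

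## 4 Scaling and compactness in the MFG PDE

### 4.1 The scaling identity

The next identity is a time-integrated combination of the energy and virial identities used in [5]. Put

$$D=x\partial_x+(2t-T)\partial_t,\qquad \mathcal B_i(\psi)=\int\left[T\rho_i\psi'^2+(x\rho_i-T\rho_i')\psi'\right]dx,$$

and $c_0=T\int V(\rho_0+\rho_1)\,dx-1$.

**Lemma 4.** *Every bridge as in Lemma 1(b) satisfies*

$$\iint w(m+Dm)+\iint Wm+\mathcal B_0(\psi_0)+\mathcal B_1(\psi_1)=c_0. \tag{4}$$

*Proof.* Let $e(t)=\int\Phi(\partial_x^2-V)\Gamma\,dx$ and $j(t)=\int\Phi(x\partial_x+\frac12)\Gamma\,dx$. The first operator is symmetric and the second is antisymmetric, so Lemma 1(b) justifies differentiation for almost every $t$. Equation (1) gives

$$e'=-\int wm_t,\qquad j'=-2e-\int Wm-\int w(m+xm_x).$$

At the two ends, $e=\int(\rho_i\psi_i'^2-\rho_i'\psi_i'-V\rho_i)$. Moreover, $j(T)-j(0)=1+\sum_i\int x\rho_i\psi_i'$. Integrating the derivative of $j+(2t-T)e$ yields (4). ∎

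For the density of such a bridge, integration by parts gives

$$\int_J\!\int m^\alpha(m+Dm)=\mathcal N(m^{\alpha+1}), \tag{5}$$

where

$$\mathcal N(f)=\kappa\int_J\!\int f+\frac{T-2\delta}{\alpha+1}\int\left[f(\delta,x)+f(T-\delta,x)\right]dx,\qquad \kappa=\frac{\alpha-2}{\alpha+1}.$$

The assumption $\alpha>2$ makes $\kappa$ positive.

**Proposition 5.** *Every regular equilibrium satisfies*

$$g+\iint wm+\sum_i\int\rho_i\left(|\psi_i|+\psi_i'^2\right)\le C,\qquad \psi_i\ge-C\ \text{ on } I_i,\qquad \int\gamma=\int\varphi\ge c.$$

*The variance of $m(t)$ lies in $[c,C]$.*

*Proof.* A nonnegative $C^2$ function on $\mathbb R$ satisfies $\rho_i'^2\le2\|\rho_i''\|_\infty\rho_i$. Hence $\mathcal B_i(\psi)\ge\frac T2\int\rho_i\psi'^2-C$. Equations (4) and (5) then bound $\iint wm$ and $\int\rho_i\psi_i'^2$.

Next,

$$-\log R(\Omega)\le H(P|R)=\iint wm+\sum_i\int\rho_i(\log\rho_i-\psi_i),$$

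so $\sum_i\int\rho_i\psi_i\le C$. Put $s=\int\gamma=\int\varphi$. Jensen's inequality gives $\log s\ge-\int\rho_i\psi_i$ for both $i$, and therefore $s\ge c$. Since $p_w\ge p_0\ge c$ between $I_0$ and $I_1$, we have $\psi_i\ge\log s-C\ge-C$. This also bounds $\int\rho_i|\psi_i|$, $\|\gamma\|_\infty$, $\|\varphi\|_\infty$ and $H(P|R)$.

Let $m^f$ be the marginal density of $e^{-A_w}P=\gamma(Y_0)\varphi(Y_T)R$. Then

$$m^f\le m,\qquad m^f\le C,\qquad \int m^f(t)\,dx\ge c. \tag{6}$$

Also, $m^f\ge c$ on a fixed box in the interior of $J\times\mathbb R$. The bound on $\iint wm$ therefore bounds $g$.

The lower bound on the variance follows from (6). The upper bound follows from the entropy inequality, since $H(P|R)\le C$ and $\int e^{cY_t^2}dR\le C$. ∎

### 4.2 Limits of regular equilibria

**Proposition 6.** *Every sequence of regular equilibria has a subsequence for which $g_n$ converges, $m_n$ converges almost everywhere, and $P_n$ converges in total variation to an equilibrium with the limiting coupling and bounded $\gamma,\varphi$.*

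*Proof.* For a regular equilibrium and $\Lambda\ge2$, set

$$w^\Lambda=g\mathbf 1_J\min(m,\Lambda)^\alpha,\qquad B=A_{w-w^\Lambda},\qquad P^\Lambda=e^{-B}P.$$

For $L>0$, Proposition 5 and (6) give

$$\mathbb E[1-e^{-B}]\le P(A_w>L)+e^L\mathbb E[Be^{-A_w}]\le\frac CL+e^L\iint_{\{m>\Lambda\}}wm^f\le\frac CL+\frac{Ce^L}{\Lambda}.$$

Taking $L=\frac12\log\Lambda$, we obtain

$$\|P-P^\Lambda\|_{TV}\le C/\log\Lambda. \tag{7}$$

For fixed $\Lambda$, the factors of $P_n^\Lambda$ solve (1) with uniformly bounded rewards and bounded, compactly supported data. They have uniform Gaussian decay and are locally equicontinuous for $0<t<T$. The marginal densities of $P_n^\Lambda$ are thus precompact in $L^1((0,T)\times\mathbb R)$. By (7), so are the $m_n$.

Pass to a subsequence with $g_n\to g$ and $m_n\to m$ in $L^1$ and almost everywhere. Proposition 5 bounds $\psi_{i,n}$ in $H^1$ on compact subsets of the interior of $I_i$. We may therefore assume that $\gamma_n\to\gamma$ and $\varphi_n\to\varphi$ pointwise and boundedly.

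Dominated convergence gives $P_n^\Lambda\to\gamma e^{A_{w^\Lambda}}\varphi R$ in total variation. Letting $\Lambda\to\infty$, monotone convergence and (7) give $P_n\to\gamma e^{A_w}\varphi R$, where $w=g\mathbf 1_Jm^\alpha$. The limit has density $m$ and the prescribed end marginals. Fatou's lemma gives the integrability conditions in the definition of an equilibrium. ∎

## 5 Collapse in the MFG PDE

### 5.1 Peaks cannot disappear in the limit

Proposition 6 still allows tall peaks that carry vanishing mass and leave no trace in the limit. Excluding them is the main step.

**Proposition 7.** *If the limit in Proposition 6 is regular, then $\|m_n\|_\infty$ is bounded along the subsequence.*

*Proof.* Denote the limiting density by $m_\infty$, and put $N=4\|m_\infty\|_\infty$. We drop the index $n$, which is taken large. Constants may depend on $N$.

Split the reward into a low and a high part:

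$$w^\flat=g\mathbf 1_J\min(m,N)^\alpha,\qquad w^\sharp=w-w^\flat.$$

Put $B=A_{w^\sharp}$, and let $\Gamma^\flat,\Phi^\flat,m^\flat$ be the factors and density of $P^\flat=e^{-B}P$. Both factors are bounded by $Ce^{-cx^2}$. Define

$$\epsilon=\mathbb E[1-e^{-B}],\qquad \mathcal Q=\mathbb EB=\iint w^\sharp m.$$

Then $m\ge m^\flat$, and $\int(m-m^\flat)\,dx=\epsilon$ at every time. The proof of Proposition 6, with $\Lambda=N$, shows that $\epsilon\to0$.

It suffices to show that $\epsilon=0$ for large $n$, because then $w\le gN^\alpha$ and Lemma 1 applies. Suppose instead that $\epsilon>0$ along a subsequence.

*Step 1: a comparison bridge within $O(\epsilon)$.* Use hats for the bridge $P[w^\flat]$. Convergence in total variation gives $\sup_t\|m(t)-m_\infty(t)\|_{L^1}\to0$. By Lemma 1(c), $\hat m\to m_\infty$ uniformly.

Write the end marginals of $P^\flat$ as $(1-\pi_i)\rho_i$. Here $0\le\pi_i<1$ and $\int\pi_i\rho_i=\epsilon$. Lemma 1(d) gives

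$$\psi_i=\hat\psi_i-\log(1-\pi_i)+O(\epsilon)\quad\text{uniformly on } I_i. \tag{8}$$

Equivalently, $\gamma=\hat\gamma(1-\pi_0)(1+O(\epsilon))$, and likewise for $\varphi$. Consequently,

$$m^\flat\le(1+C\epsilon)\hat m\le N/2.$$

The differences $\Gamma^\flat-\hat\Gamma$ and $\Phi^\flat-\hat\Phi$ are $O(\epsilon)$ in $L^1$ at every time. Using the Gaussian decay of the other factor, we get

$$\sup_t\int(1+W)|m^\flat-\hat m|\,dx\le C\epsilon.$$

The reward $w^\flat$ has no uniform Lipschitz bound, so we take one more best response. Put $\bar w=g\mathbf 1_J\hat m^\alpha$, and use bars for $P[\bar w]$. Lemma 1(a) bounds $\bar w_x$, so Lemma 1(b) holds uniformly for this bridge.

Since $|\bar w-w^\flat|\le C|m-\hat m|$, Lemma 1(c) gives $\bar\psi_i=\hat\psi_i+O(\epsilon)$ and $|\bar m-\hat m|\le C\epsilon e^{-cx^2}$. It follows that

$$\bar m\le N/2,\qquad |\bar w-g\mathbf 1_J\bar m^\alpha|\le C\epsilon,\qquad \sup_t\int\left(|m-\bar m|+W|m^\flat-\bar m|\right)dx\le C\epsilon. \tag{9}$$

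*Step 2: the high reward is $O(\epsilon)$.* Apply (4) to $P$ and to $P[\bar w]$, and subtract. The function $\bar m+D\bar m$ is bounded in $L^1$. Hence (5) and (9) give

$$g\,\mathcal N(m^{\alpha+1}-\bar m^{\alpha+1})+\iint W(m-\bar m)+\sum_i\left[\mathcal B_i(\psi_i)-\mathcal B_i(\bar\psi_i)\right]=O(\epsilon). \tag{10}$$

Because $\bar m\le N/2$, we have

$$m^{\alpha+1}-\bar m^{\alpha+1}\ge m^{\alpha+1}\mathbf 1_{\{m>N\}}-C|m-\bar m|.$$

The first term of (10) is therefore at least $\kappa\mathcal Q-C\epsilon$. The second is at least $\iint W(m^\flat-\bar m)\ge-C\epsilon$.

For a boundary term, write $\rho=\rho_i$ and $k=\psi_i-\bar\psi_i$. Integration by parts gives

$$\mathcal B_i(\psi_i)-\mathcal B_i(\bar\psi_i)=T\int\rho k'^2+\int kq,\qquad q=T\rho''-\left(\rho\,(x+2T\bar\psi_i')\right)'.$$

The function $\bar\psi_i$ is bounded in $C^2(I_i)$. Thus $|q|\le C$, and (A2) implies

$$q\ge T\rho''-C|\rho'|-C\rho\ge-C\rho.$$

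By (8), $k=-\log(1-\pi_i)+O(\epsilon)$. Therefore

$$\int kq\ge-C\int\rho k_+-C\epsilon,\qquad \int\rho\min(k_+,1)\le C\epsilon.$$

In particular, $\{k>1\}$ has $\rho$-measure at most $C\epsilon$.

Let $F$ be the distribution function of $\rho$, and $x_0$ its median. By (A2), $\rho$ is monotone near each endpoint, so $\min(F,1-F)\le C\rho$. For Lipschitz $f$, this gives

$$\int\rho\,|f-f(x_0)|\le\int\min(F,1-F)|f'|\le C\int\rho|f'|.$$

If $f$ vanishes on a set of $\rho$-measure at least $\frac12$, the left side also controls $|f(x_0)|$. Taking $f=(k-1)_+$, we find

$$\int\rho\,(k-1)_+\le C\int_{\{k>1\}}\rho|k'|\le C\sqrt\epsilon\left(\int\rho k'^2\right)^{1/2}.$$

By Young's inequality, each boundary term in (10) is at least $-C\epsilon$. We conclude that

$$\mathcal Q\le C_1\epsilon. \tag{11}$$

*Step 3: the peaks occupy area $o(\epsilon)$.* We claim that, for each fixed $r$,

$$\left|\{m>N\}\cap\{|x|\le r\}\right|=o(\epsilon). \tag{12}$$

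At every time, $|\{m(t)>N\}|\le2\epsilon/N$. Times within $\tau$ of $0$ or $T$ thus contribute at most $4\tau\epsilon/N$. It suffices to prove an $O(\epsilon^2)$ bound on each fixed box $K=[\tau,T-\tau]\times[-r,r]$.

The function $v=\Gamma-\Gamma^\flat\ge0$ satisfies

$$\mu:=v_t-v_{xx}+Vv\ge0,\qquad \int v\,\Phi^\flat dx\le\epsilon.$$

Since $\int\varphi\ge c$, the factor $\Phi^\flat$ is uniformly positive on compact subsets of $(0,T)\times\mathbb R$. So $v=O(\epsilon)$ in $L^1$ on such sets. Testing against a cutoff gives the same bound for $\mu$.

Choose a smooth cutoff $\zeta$, compactly supported in the open strip and equal to one near $K$. Then

$$\zeta v=G*\left(\zeta\mu+(\zeta_t+\zeta_{xx}-V\zeta)v\right)-2G_x*(\zeta_xv).$$

In one dimension, $G\in L^2((0,T)\times\mathbb R)$. Also, $G_x$ is bounded away from the origin. Hence $\|v\|_{L^2(K)}\le C_K\epsilon$. Time reversal gives the same estimate for $\Phi-\Phi^\flat$.

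Where $m>N$, one of these two differences exceeds a fixed positive constant, because $\Gamma^\flat,\Phi^\flat\le C$ and $m^\flat\le N/2$. Chebyshev's inequality proves (12).

*Step 4: contradiction.* We have $1-e^{-B}\le B/L+e^LBe^{-B}$ for every $L>0$. Taking $L=2C_1$ and using (11) gives

$$\epsilon\le2e^L\,\mathbb E[Be^{-B}]=2e^L\iint w^\sharp m^\flat. \tag{13}$$

Fix $\eta>0$. The region $\{m^\flat\le\eta m\}$ contributes at most $\eta C_1\epsilon$ to the last integral. On the rest of $\{m>N\}$, we have $m\le N/\eta$ and $m^\flat>\eta N$. There the integrand is bounded by $C_\eta$, and Gaussian decay confines $x$ to a bounded interval. By (12), this region contributes $o(\epsilon)$.

For small $\eta$, these estimates contradict (13). ∎

### 5.2 Uniqueness at weak coupling

*Proof of Theorem 1.* Proposition 5 gives $g_1$. Any limit of regular equilibria with $g_n\to0$ is the bridge $P[0]$, which is regular. By Propositions 6 and 7, all regular equilibria with sufficiently small $g$ therefore obey a common density bound.

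For two of them with the same coupling, Lemma 1(c) gives

$$\|m-\tilde m\|_\infty\le Cg\|m-\tilde m\|_\infty.$$

They coincide if $g\le g_0$ and $g_0$ is small. Existence for these couplings follows from the construction below. ∎

### 5.3 Continuation of the branch

*Proof of Theorem 2.* To keep peaks from escaping to infinity, we use reflections, as in the method of moving planes [15]. Choose $b$ such that $I_0\cup I_1\subset[-b,b]$ and $V(x)\ge V(2\lambda-x)$ whenever

$$x>\lambda\ge b\qquad\text{or}\qquad x<\lambda\le-b. \tag{14}$$

Taylor expansion at $\lambda$ shows that this is possible, since every nonzero odd derivative of $V$ has the sign of $\lambda$ for large $|\lambda|$.

Let $\mathcal X$ be the cone of bounded continuous functions $u\ge0$ on $[0,T]\times\mathbb R$ such that $u(t,x)\le u(t,2\lambda-x)$ under (14). Define

$$\mathcal T(g,u)=g\,m[\mathbf 1_Ju]^\alpha.$$

By Lemma 1(a) and (c), this map is continuous and compact in the supremum norm.

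It also takes values in $\mathcal X$. On a half-line in (14), the function $z=\Gamma(t,2\lambda-x)-\Gamma(t,x)$ satisfies

$$z_t-z_{xx}-(\mathbf 1_Ju-V)z\ge0.$$

It is initially nonnegative, vanishes at $x=\lambda$, and decays at infinity. The maximum principle gives $z\ge0$. The same argument applies to $\Phi$.

We use the Leray–Schauder continuation theorem in cones [16]: if $\mathcal T:[0,\infty)\times\mathcal X\to\mathcal X$ is continuous and compact, and $\mathcal T(0,\cdot)=0$, then the component of $\{u=\mathcal T(g,u)\}$ containing $(0,0)$ is unbounded. Let $\mathcal C$ be the corresponding connected set of equilibria. Since $g\le g_1$, the density is unbounded on $\mathcal C$. The densities with $g\le g_0$ are uniformly bounded, so $\mathcal C$ extends beyond $g_0$ and contains an equilibrium for each $g\in[0,g_0]$.

If $\|m_n\|_\infty\to\infty$ in $\mathcal C$, Proposition 6 supplies a limit with $g_*\in[g_0,g_1]$. It is singular by Proposition 7. On $\mathcal C$, both factors are nonincreasing in $|x|$ for $|x|\ge b$, so

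$$m(t,x)\le\frac1{|x|-b}\qquad\text{for } |x|>b.$$

This bound passes to the limit. The integrability statements follow from $\iint wm<\infty$ and Lemma 2. The variance bounds are in Proposition 5. ∎

## 6 The Morse index along the collapsing branch

*Proof of Theorem 3.* We show that bounded index would force the limit in Theorem 2 to be regular.

*Step 1: the end constraints have little effect on rare events.* Consider an equilibrium in $\mathcal C$. Since $w=0$ for $t<\delta$, the law of $Y_\delta$ given $Y_0=x$ has density

$$p_0(0,x;\delta,y)\,\Phi(\delta,y)\,e^{-\psi_0(x)}. \tag{15}$$

For $|y|\le r$, we have $\Gamma(\delta,y)\ge c_r$, so (15) is at most $C_rm(\delta,y)$. The same lower bound gives $\int_{|y|\le b+1}\Phi(\delta,y)\,dy\le C$. By monotonicity, $\Phi(\delta,y)\le C$ for $|y|\ge b+1$. Thus (15) has uniform Gaussian tails, and $\psi_0\le C$ on $I_0$.

Let $F\in L^2(P)$ depend only on the path during $J$. Split according to whether $|Y_\delta|\le r$, and use the Markov property and Cauchy–Schwarz. For every $\eta>0$, this gives

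$$\|\mathbb E[F|Y_0]\|_2\le\eta\|F\|_2+C_\eta\|F\|_1.$$

The same statements hold at the final time.

Since $\psi_i\le C$, the joint law of $(Y_0,Y_T)$ is at least $c\,\rho_0\otimes\rho_1$. Hence $\|f_0(Y_0)+f_1(Y_T)\|_2^2\ge c(\|f_0\|_2^2+\|f_1\|_2^2)$ when $f_0$ has mean zero. It follows that $\|\Pi F\|_2\le C(\|\mathbb E[F|Y_0]\|_2+\|\mathbb E[F|Y_T]\|_2)$. Choosing $\eta$ small, we obtain, uniformly on $\mathcal C$,

$$\alpha\|(1-\Pi)F\|_2^2\ge\frac\alpha2\|F\|_2^2-C_2\|F\|_1^2. \tag{16}$$

*Step 2: bounded index gives stability at high density.* Suppose that $\|m_n\|_\infty\to\infty$ in $\mathcal C$, with indices at most $\ell$. Pass to a singular limit, and let $P,m,w,\nu,S$ now refer to it. Call $\chi$ a test function if it is bounded and supported in $\{m\le\Lambda\}$ for some $\Lambda$.

There is no $(\ell+1)$-dimensional space of test functions whose nonzero elements all satisfy

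$$\frac\alpha2\|S\chi\|_2^2-C_2\|S\chi\|_1^2>\|\chi\|_{L^2(\nu)}^2. \tag{17}$$

Indeed, put $\chi_n=\chi\mathbf 1_{\{m_n\le2\Lambda\}}$, with a common $\Lambda$. Then $w_n\chi_n\to w\chi$ boundedly and almost everywhere. All three terms converge uniformly on the unit sphere of the space. By (16), the index would exceed $\ell$ for large $n$.

Let $E_\lambda$ be the event that the path spends positive time in $\{m>\lambda\}$. We have $P(E_\lambda)\to0$ as $\lambda\to\infty$. To see this, consider the free diffusion started at a point with $\Phi(0,x)<\infty$. The continuous martingale with terminal value $\varphi(Y_T)\exp\int_0^T(w-V)$ dominates $\Phi(t,Y_t)\exp(-\int_0^tV)$. Thus $\Phi(t,Y_t)$ is almost surely essentially bounded in $t$. Time reversal gives the same for $\Gamma$, and $P\ll R$.

We claim that, for some $\lambda$,

$$\|S\chi\|_2^2\le\frac3\alpha\|\chi\|_{L^2(\nu)}^2\quad\text{for all test functions supported in }\{m>\lambda\}. \tag{18}$$

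Otherwise, choose $\chi_j$ supported in disjoint layers $\{\lambda_j<m\le\lambda_{j+1}\}$, with $\lambda_j\to\infty$, such that $\|S\chi_j\|_2=1$ and $\|\chi_j\|^2_{L^2(\nu)}<\alpha/3$. The variable $S\chi_j$ vanishes outside $E_{\lambda_j}$. It therefore tends to zero in $L^1(P)$ and weakly in $L^2(P)$. We can select $\ell+1$ of these variables that are arbitrarily close to orthonormal and arbitrarily small in $L^1$. The span of the corresponding $\chi_j$ satisfies (17), a contradiction.

*Step 3: stability gives boundedness.* In this step, put $w^\sharp=w\mathbf 1_{\{m>\lambda\}}$, and take norms in $L^2(\nu^\sharp)$, where $d\nu^\sharp=w^\sharp m\,dx\,dt$. Define

$$U\chi(t,x)=\mathbb E\left[\int_t^T(w^\sharp\chi)(s,Y_s)\,ds\ \Big|\ Y_t=x\right].$$

For $\chi\ge0$ supported in $\{m>\lambda\}$, we have $\|S\chi\|_2^2=2\langle\chi,U\chi\rangle$. By (18) and monotone convergence,

$$\langle\chi,U\chi\rangle\le\frac3{2\alpha}\|\chi\|^2.$$

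Since $U$ preserves positivity, applying this to a sum of two nonnegative functions shows that $U$ is bounded.

Put $\beta=\alpha/2$ and $f_n=\sum_{j=0}^n\beta^jU^j1$. Then $f_n\le1+\beta Uf_n$, so

$$\|f_n\|^2\le\|1\|\,\|f_n\|+\tfrac34\|f_n\|^2.$$

Thus $\|f_n\|\le4\|1\|<\infty$. With $B_t=\int_t^Tw^\sharp(s,Y_s)\,ds$, the Markov property gives $U^j1=\mathbb E[B_t^j|Y_t]/j!$. Consequently, $\mathbb E[e^{\beta B_t}|Y_t]\in L^2(\nu^\sharp)$.

Let $\Phi^\flat$ be the backward factor with datum $\varphi$ and bounded reward $w-w^\sharp$. It is bounded, and $\mathbb E[e^{-B_t}|Y_t]=\Phi^\flat/\Phi$. Jensen's inequality gives

$$(\Phi/\Phi^\flat)^\beta\le\mathbb E[e^{\beta B_t}|Y_t].$$

Hence $\Phi^\beta\in L^2(\nu^\sharp)$. By time reversal, $\Gamma^\beta\in L^2(\nu^\sharp)$ as well. Cauchy–Schwarz yields $\iint w^\sharp m^{1+\alpha/2}<\infty$, that is, $w^\sharp\in L^{3/2+1/\alpha}$. By Lemma 2, the limit is regular. This contradiction proves that the index tends to infinity.

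*Step 4: infinitely many changes of index.* Identify $L^2(\nu)$ with $L^2(J\times\mathbb R)$, and $L^2(P)$ with $L^2(R)$, by multiplying by the square roots of the densities. Then $S$ becomes

$$f\longmapsto\sqrt{dP/dR}\;A_{\sqrt g\,m^{(\alpha-1)/2}f}.$$

This formula also covers $g=0$. The map $f\mapsto A_f$ is compact, because its Gram kernel is bounded by $Ce^{-cx^2}G(|t-s|,x-y)$, which is square integrable.

By Lemma 1(c), both multipliers vary continuously in the supremum norm along $\mathcal C$. Moreover, the relative density of two nearby bridges is uniformly close to one, so $\Pi$ varies continuously in norm. Thus $\mathcal K$ is a norm-continuous family of compact self-adjoint operators. The index is locally bounded, and locally constant at nondegenerate points.

Suppose it failed to be locally constant at only finitely many points. For large $\ell$, the set where it exceeds $\ell$ would then be open and closed in $\mathcal C$. This set is nonempty and omits the point with $g=0$, contradicting connectedness. ∎

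## 7 Discussion and Conclusions

We have shown that the branch of the supercritical planning problem starting at zero coupling collapses in a way that the two-moment model cannot represent. The analysis uses two facts:

1. The scaling identity bounds the expected reward collected in high peaks by a constant times the fraction of agents affected by them.
2. An isolated peak can attract optimizing agents only if it offers each of them a large reward.

Together these exclude the narrow solutions that the ROM has at weak coupling. The branch must still be unbounded, and so it accumulates on a singular equilibrium. Propositions 5–7 apply to all regular equilibria, so any other branch at the same horizon can lose compactness only in this way. None of this contradicts the agreement observed in [1] for individual solutions.

Several questions remain open. Our data are compactly supported, so the untruncated Gaussians of [1] are not covered, and we continue in $g$ rather than in $T$. For $\delta=0$, we have not proved Theorem 3, and we have not excluded that the singular points lie at the initial or final time. We have also not determined whether the degenerate points are folds or branch points. Finally, scaling suggests a singularity of size $(|x-x_*|^2+|t-t_*|)^{-1/\alpha}$. This is consistent with the integrability in Theorem 2, but we have not proved it.

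## Appendix: The linear planning problem

*Proof of Lemma 1.* We use the Hilbert metric approach to the Schrödinger system [17]. We have $p_0\le p_w\le e^{\Lambda T}G$, so $p=p_w(0,\cdot\,;T,\cdot)$ lies between two positive constants on $I_0\times I_1$. The marginal conditions say that $f=p\varphi=e^{\psi_0}$ is a fixed point of

$$\Psi(f)=p\left(\frac{\rho_1}{p^{\mathsf T}(\rho_0/f)}\right).$$

By Birkhoff's theorem [18], a kernel with values in $[c,C]$ contracts the projective distance $\operatorname{osc}\log(f/\tilde f)$ by a factor $\theta(c,C)<1$. Hence $\Psi$ has a unique fixed ray. Its multiplier is one, because $\int\rho_0\Psi(f)/f=\int\rho_1=1$. This proves existence and uniqueness. The normalization gives $c\le\int\gamma=\int\varphi\le C$, and then $|\psi_i|\le C$.

The Gaussian bounds on $\Gamma,\Phi$ follow from the kernel bound. Now treat $(w-V)\Gamma$ and $(w-V)\Phi$ as sources in Duhamel's formula, and use $\|G_x(t)\|_{L^1}\le Ct^{-1/2}$. This first bounds $\Phi(0)$ and $\Gamma(T)$ in $C^1$. It therefore bounds $\gamma=\rho_0/\Phi(0)$ and $\varphi=\rho_1/\Gamma(T)$ in $C^1$, and (a) follows on the closed time interval. If $|w_x|\le\Lambda$, the spatial derivatives of the sources also have Gaussian bounds. Repeating the argument with one more derivative proves (b).

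For (c), the density of a Brownian bridge from time $s$ to time $t$ is at most $C((r-s)^{-1/2}+(t-r)^{-1/2})$ at time $r$. The Feynman–Kac formula thus gives $|p_w-p_{\tilde w}|\le Cd\,G$.

We finish (c) and (d) together, writing $\eta$ for $d$ or $\epsilon$. Only small $\eta$ needs an argument. The logarithms of $\tilde\Phi(0)$ and $\tilde\Gamma(T)$ have bounded oscillation on $I_0$ and $I_1$. Changing the kernel by $O(d)$, or the marginals by $\epsilon$ in $L^1$, therefore changes each integral in $\Psi$ by a factor $1+O(\eta)$. Thus $\Psi$ moves $\tilde\Phi(0)$ by projective distance $O(\eta)$. By contraction, for some constant $\omega>0$,

$$\tilde\Phi(0)=\omega\,\Phi(0)(1+O(\eta)),\qquad \tilde\Gamma(T)=\omega^{-1}\Gamma(T)(1+O(\eta)).$$

The normalization $\int\tilde\gamma=\int\tilde\varphi$ forces $\omega=1+O(\eta)$. This proves (d) and the first part of (c). The formulas for the factors and the kernel estimate give the second part of (c). ∎

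*Proof of Lemma 2.* The heat kernel belongs to $L^{q'}((0,T)\times\mathbb R)$ for $q'<3$. By Hölder's inequality, for small $\tau$, the expected integral of $w$ along the free diffusion over any interval of length $\tau$ is at most $\frac12$, uniformly in the starting point. Expanding the exponential and using the Markov property bounds its exponential moment by $2$; this is Khasminskii's argument. Iterating over finitely many intervals bounds $\Phi$. Time reversal bounds $\Gamma$. ∎
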